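\documentclass[11pt]{amsart}

\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage{url,hyperref}

\newtheorem{theo}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{coro}{\bf Corollary}[section]

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lin}{\operatorname{span}}

\numberwithin{equation}{section}

\begin{document}

\title{On single-row relaxations of the group problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Lambda\subset\Z^k$ be a full-dimensional lattice of determinant $D$ and let $l\in\Q^k_{>0}$. The lattice programming gap is the worst optimal value, over all $r\in\Z^k$, of the group problem
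\[
\min\{l\cdot x: x\equiv r \pmod{\Lambda},\ x\ge 0\}\,.
\]
We ask how much of the gap survives when the constraints are aggregated into one congruence. We show that the best single row loses at most a factor $O(\log D\log\log D)$, whatever the number of variables, and at most a factor $39\log_2 D$ for symmetric problems. A loss of order $\log D$ occurs already for symmetric problems with two rows. For fixed $k$, the optimal asymptotic factor is the flatness constant of $k$-dimensional simplices.
\end{abstract}

\maketitle

\section{Introduction and statement of results}

Consider an integer program, written in terms of an optimal simplex tableau as
\begin{equation}\label{tableau}
\min\{l\cdot x: x_B+Tx=f,\ x_B\in\Z^d_{\ge0},\ x\in\Z^k_{\ge 0}\}\,,
\end{equation}
where $T\in\Q^{d\times k}$ and the reduced costs form a vector $l\in\Q^k_{>0}$. In the group relaxation of Gomory \cite{Gomory} the basic variables $x_B$ may take negative values, so that only the $d$ congruences $Tx\equiv f\pmod 1$ remain. If $r\in\Z^k$ solves these congruences and $\Lambda=\{x\in\Z^k: Tx\in\Z^d\}$, the relaxation becomes the {\em group problem}
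\begin{equation}\label{group}
m(\Lambda,l,r)=\min\{l\cdot x: x\equiv r\pmod{\Lambda},\ x\ge0\}\,.
\end{equation}
Its {\em lattice programming gap}, a notion due to Ho\c{s}ten and Sturmfels \cite{HS}, is
\[
\gap(\Lambda,l)=\max_{r\in\Z^k}m(\Lambda,l,r)\,.
\]
This is the diameter of the Cayley digraph of the group $\Z^k/\Lambda$ in which the $i$th standard basis vector $e_i$ has length $l_i$. Throughout the paper, $\Lambda$ is a $k$-dimensional sublattice of $\Z^k$ and
\[
D=\det(\Lambda)\ge 2\,,\qquad n=\log_2 D\,.
\]

Aliev \cite{Aliev} bounded $\gap(\Lambda,l)$ from both sides in terms of $l$ and $D$. He also pointed out that the relaxation obtained by keeping just one row of the tableau, a common choice in practice, is again a group problem. It therefore has a gap of its own. In this paper we compare the two gaps.

We allow any integer combination of the rows. Modulo $\Z^k$, these combinations are the vectors $y$ of the dual lattice $\Lambda^*$. The congruence $y\cdot x\equiv y\cdot r\pmod 1$ defines the group problem with lattice $\Lambda_y=\{x\in\Z^k: y\cdot x\in\Z\}$, and we define the {\em single-row gap} as
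\[
\gap_1(\Lambda,l)=\max_{y\in\Lambda^*}\gap(\Lambda_y,l)\,.
\]
The groups $\Z^k/\Lambda_y$ are precisely the cyclic quotients of $\Z^k/\Lambda$. Clearly $\gap_1(\Lambda,l)\le\gap(\Lambda,l)$. {\em How large can the ratio of these two numbers be?}

For a {\em prescribed} right-hand side, the strength of cuts derived from one or several rows has been studied both computationally (see e.g. \cite{DG}) and theoretically \cite{BBCM, ABP}. We are not aware of a previous study of the ratio above. The flatness theorem bounds it, up to an additive term, by a multiple of $k$ (see Theorem \ref{thm_fixed}). However, $k$ can be as large as $D-1$ without any column being repeated. Our main result gives a bound that does not involve $k$.

Let $\|a\|_\T$ denote the distance from $a\in\R$ to the nearest integer and put
\[
\delta(\Lambda,l)=\min_{y\in\Lambda^*\setminus\Z^k}\ \max_{1\le i\le k}\frac{\|y_i\|_\T}{l_i}\,.
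\]
We call the pair $(\Lambda,l)$ {\em symmetric} if $m(\Lambda,l,-e_i)\le l_i$ for all $i$. This holds, for instance, when the columns come in opposite pairs of equal cost, that is, for undirected Cayley graphs.

\begin{theo}\label{thm_main}
There is an absolute constant $C$ such that for all $k$, $\Lambda$ and $l$, with $\delta=\delta(\Lambda,l)$, the following holds.
\begin{itemize}
\item[(i)] We have
\[
\frac1{3\delta}\le\gap_1(\Lambda,l)\le\gap(\Lambda,l)\le\frac{Cn\log(2n)}{\delta}\,.
\]
In particular, $\gap(\Lambda,l)\le 3Cn\log(2n)\,\gap_1(\Lambda,l)$.
\item[(ii)] If $(\Lambda,l)$ is symmetric, then
\[
\gap(\Lambda,l)\le \frac{13n}{\delta}\le 39n\,\gap_1(\Lambda,l)\,.
\]
\end{itemize}
\end{theo}

The proof rests on a reduction of dimension. By \cite[Lemma 3.1]{Aliev}, the gap differs by $\sum_i l_i$ from the covering radius of a $k$-dimensional simplex. We show in Lemma \ref{lem_reduction} that it differs by $O(n\log(2n)\|l\|_\infty)$ from the covering radius of a projection of that simplex of dimension at most $n/2$. We combine this with the recent covering estimates of Wang and Xue \cite{WX}. With the earlier estimates of Reis and Rothvoss \cite{RR} in their place, the same proof gives part (i) with $\log^3(2n)$ instead of $\log(2n)$.

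The lattice $2\Z^k$ with unit costs has gap $k=n$ and single-row gap $1$. This example needs $k$ rows, and one might expect the ratio to be bounded in terms of the number of rows. For continuous variables $x$ such a bound is exactly the flatness theorem. For integer variables it fails, and two rows already give a loss of order $n$.

\begin{theo}\label{thm_two}
There is an absolute constant $c>0$ with the following property. For any prime $p$ and any $d\ge2$ there exists a symmetric pair $(\Lambda,l)$ with $l=(1,\ldots,1)$ and $\Z^k/\Lambda\cong\F_p^d$ such that
\[
\gap_1(\Lambda,l)=1\quad\mbox{and}\quad\gap(\Lambda,l)\ge c\,d\log p=c\log D\,.
\]
\end{theo}

Thus Theorem \ref{thm_main} (ii) has the optimal order for every number $d\ge 2$ of rows, and part (i) is optimal up to the factor $\log(2n)$. We do not know whether that factor can be removed.

Both results have an additive form. For a subset $A$ of an abelian group, let $hA$ be the set of sums of $h$ not necessarily distinct elements of $A$. Translating $A$ so that $0\in A$ and taking one variable of unit cost for each nonzero element, we obtain the following statement.

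\begin{coro}\label{coro_basis}
Let $G$ be an abelian group of order $D\ge2$ and let $A\subset G$ be mapped onto every cyclic quotient of $G$. Then $hA=G$ for some $h=O(n\log(2n))$. If $0\in A=-A$, then $hA=G$ for some $h\le 39n$. The latter bound is optimal, up to an absolute constant, for every group $\F_p^d$ with $d\ge2$.
\end{coro}

In $\F_p^d$ the hypothesis says that $A$ meets every affine hyperplane. These are the affine blocking sets, whose least size was found by Jamison \cite{Jamison} and by Brouwer and Schrijver \cite{BS}. For example, a symmetric set that contains the origin and meets every line of $\F_p^2$ is an additive basis of order $O(\log p)$, and this order is attained.

Next we fix the number of variables. Let $\phi_k$ be the {\em flatness constant of simplices}, the supremum of the lattice widths of $k$-dimensional simplices with no integer point in the interior.

\begin{theo}\label{thm_fixed}
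Let $k\ge2$ and $l\in\Q^k_{>0}$.
\begin{itemize}
\item[(i)] For any $\Lambda$,
\[
\gap(\Lambda,l)\le\phi_k\bigl(\gap_1(\Lambda,l)+\|l\|_\infty\bigr)-\sum_{i=1}^kl_i\,.
\]
\item[(ii)] For any $\epsilon>0$ there are lattices $\Lambda\subset\Z^k$ with arbitrarily large $\gap_1(\Lambda,l)$ such that
$\gap(\Lambda,l)>(\phi_k-\epsilon)\,\gap_1(\Lambda,l)$.
\end{itemize}
\end{theo}

By a result of Hurkens \cite{Hurkens}, $\phi_2=1+2/\sqrt3$. In general $2k-O(\sqrt k)\le\phi_k\le2k$, where the lower bound is due to Mayrhofer, Schade and Weltge \cite{MSW} and the upper bound to Wang and Xue \cite{WX}.

Finally, the ratio is bounded whenever the gap is as large as a power of $D$.

\begin{theo}\label{thm_large}
Fix $\epsilon>0$. If $\gap(\Lambda,l)\ge D^\epsilon\|l\|_\infty$, then
\[
\gap_1(\Lambda,l)\ge\Bigl(\frac\epsilon2-o(1)\Bigr)\gap(\Lambda,l)
\]
as $D\to\infty$, uniformly in $k$, $\Lambda$ and $l$. The coefficient $\epsilon/2$ is asymptotically optimal as $\epsilon\to0$.
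\end{theo}

The closest earlier results concern this regime. Benjamini, Finucane and Tessera \cite{BFT} showed that vertex-transitive graphs of polynomially large diameter have tori as scaling limits. Breuillard and Tointon \cite[Theorem 4.1]{BT} treated arbitrary finite groups $G$ with a symmetric generating set $A$ and large diameter $\gamma\ge(|G|/|A|)^\epsilon$. They found a subgroup of bounded index having a cyclic quotient of diameter at least $c_\epsilon\gamma$; see also Lee and Makarychev \cite{LM}. For abelian groups, and under our stronger hypothesis, Theorem \ref{thm_large} gives the dependence on $\epsilon$. Theorem \ref{thm_main} needs no hypothesis on the diameter.

\section{$\gap_1(\Lambda,l)$ and the lattice width}

We write $|\cdot|$ for the Euclidean norm and $\log$ for the natural logarithm. Let $K$ be a convex body and $\Gamma$ a full-dimensional lattice in a Euclidean space $V$ of dimension $j$. The {\em covering radius} and the {\em lattice width} of $K$ are
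\[
\rho(K,\Gamma)=\min\{a\ge0: aK+\Gamma=V\}\,,\qquad
w(K,\Gamma)=\min_{y\in\Gamma^*\setminus\{0\}}\ \max_{x,x'\in K}y\cdot(x-x')\,.
\]
If $j=0$, the covering radius is $0$. Some translate of $aK$ has no point of $\Gamma$ in its interior if and only if $a\le\rho(K,\Gamma)$. Hence, for any fixed $k$-dimensional simplex $K$,
\begin{equation}\label{phi}
\phi_k=\sup_\Gamma\rho(K,\Gamma)\,w(K,\Gamma)\,.
\end{equation}

We use two results of Wang and Xue. They continue work of Kannan and Lov\'asz \cite{KL}, Reis and Rothvoss \cite{RR} and Letwin, Reis and Rothvoss \cite{LRR}; see \cite{WX} for the history and for concurrent work. The first is the linear flatness theorem \cite[Theorem 1.1]{WX}, which gives
\begin{equation}\label{flat}
\rho(K,\Gamma)\,w(K,\Gamma)\le2j\,.
\end{equation}
For the second, put
\[
R_i=\max_P\left(\frac{\det(P\Gamma)}{\vol_i(PK)}\right)^{1/i}\,,
\]
where $P$ runs over the orthogonal projections of rank $i$ whose kernel is spanned by vectors of $\Gamma$. Then \cite[Theorem 1.2]{WX} states that
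\begin{equation}\label{subspace}
\rho(K,\Gamma)\le \beta_1+\sum_{i=1}^j\beta_i\,,\qquad\mbox{where}\quad
\beta_i=\max_{i\le i'\le j}\frac{R_{i'}}{(i'!)^{1/i'}}\,.
\end{equation}

Let $\Delta_l=\{x\in\R^k_{\ge0}: l\cdot x\le1\}$. By \cite[Lemma 3.1]{Aliev}, which builds on \cite{Kannan} and \cite{MS},
\begin{equation}\label{kannan}
\gap(\Lambda,l)=\rho(\Delta_l,\Lambda)-\sum_{i=1}^kl_i\,.
\end{equation}
Denote by $w_l(y)=\max_{x,x'\in\Delta_l}y\cdot(x-x')$ the width of $\Delta_l$ in the direction $y$. The vertices of $\Delta_l$ are $0$ and the points $e_i/l_i$, so
\begin{equation}\label{width_lower}
w_l(y)\ge\max_i\frac{|y_i|}{l_i}\,.
\end{equation}

\begin{lemma}\label{lem_width}
We have
\[
\gap_1(\Lambda,l)\ge\frac1{3\delta(\Lambda,l)}\qquad\mbox{and}\qquad
\gap_1(\Lambda,l)\ge\frac1{w(\Delta_l,\Lambda)}-\|l\|_\infty\,.
\]
\end{lemma}

\begin{proof}
Let $y\in\Lambda^*\setminus\{0\}$, let $q$ be the least common denominator of its entries and let $g=\gap(\Lambda_y,l)$. As $x$ runs over $g\Delta_l\cap\Z^k$, the integer $q\,y\cdot x$ takes every residue modulo $q$.

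If $y$ attains $\delta=\delta(\Lambda,l)$, then $q\ge2$. So one of these points $x$ satisfies
\[
\frac13\le\|y\cdot x\|_\T\le\sum_ix_i\|y_i\|_\T\le\delta\,l\cdot x\le\delta g\,,
\]
which proves the first inequality.

For any $y$, the form $q\,y\cdot x$ takes at least $q$ integer values on $g\Delta_l$, whence $qg\,w_l(y)\ge q-1$. By (\ref{width_lower}) we also have $q\,w_l(y)\ge1/\|l\|_\infty$. Therefore
\[
\frac1{w_l(y)}\le g+\frac1{q\,w_l(y)}\le g+\|l\|_\infty\,.
\]
It remains to choose $y$ attaining the lattice width.
\end{proof}

\section{Dense sublattices of $\Lambda$}

For $S\subset\{1,\ldots,k\}$ let $\R^S$ and $\Z^S$ consist of the vectors supported on $S$, and put $\Lambda_S=\Lambda\cap\Z^S$. In this section sublattices may have any rank, and $\det(\{0\})=1$. The squared determinant of a sublattice of $\Z^k$ is a positive integer, so all minima below are attained.

The next lemma expresses every column in terms of at most $n$ columns. The coefficient vectors have bounded Euclidean length modulo a subspace in which $\Lambda$ is dense. The greedy choice of $S$ is modelled on the choice of a maximal dissociated set in additive combinatorics (see \cite{TV}), which by itself gives coefficient vectors of length up to $\sqrt n$. The lattice $M$ is a term of the canonical filtration of Stuhler \cite{Stuhler} and Grayson \cite{Grayson}.

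\begin{lemma}\label{lem_structure}
For any real $t\ge4$ there are a set $S$ with $|S|\le n$ and a sublattice $M\subset\Lambda_S$ such that, with $W=\lin M$,
\begin{itemize}
\item[(a)] $|S|-\dim W\le\log D/\log t$;
\item[(b)] $\det(M)\le t^{\rk M-\rk M'}\det(M')$ for every sublattice $M'\subset M$;
\item[(c)] for every $i\notin S$ there is $u_i\in\Z^S$ with $e_i-u_i\in\Lambda$ and $\dist(u_i,W)<2$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\tau=t/2\ge2$ and
\[
\Phi(S)=\min\{\det(L)\,\tau^{|S|-\rk L}: L\mbox{ is a sublattice of }\Lambda_S\}\,.
\]
Then $\Phi(\emptyset)=1$. Since $\Z^S/\Lambda_S$ embeds in $\Z^k/\Lambda$, we have $\Phi(S)\le\det(\Lambda_S)\le D$. Starting from the empty set, add one index at a time for as long as some index at least doubles $\Phi$. The final set $S$ satisfies $2^{|S|}\le D$ and
\begin{equation}\label{stop}
\Phi(S\cup\{i\})<2\Phi(S)\quad\mbox{for all }i\notin S\,.
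\end{equation}

Let $M$ minimise $\det(M)\,t^{-\rk M}$ among the sublattices of $\Lambda_S$. Then $M=\Lambda_S\cap W$, and (b) is immediate. Comparing $M$ with $\Lambda_S$ gives
\[
t^{|S|-\rk M}\le\det(\Lambda_S)/\det(M)\le D\,,
\]
which is (a).

We claim that for any sublattice $L_0\subset\Lambda_S$
\begin{equation}\label{claim}
\det(L_0)\,\tau^{|S|-\rk L_0}<2\Phi(S)\quad\Longrightarrow\quad L_0\subset W\,.
\end{equation}
Let $a=\rk(L_0+M)-\rk M=\rk L_0-\rk(L_0\cap M)$. We have
\[
\frac{\det(L_0)}{\det(L_0\cap M)}\ge\frac{\det(L_0+M)}{\det(M)}\ge t^a\,.
\]
Indeed, the two quotients are the determinants of the orthogonal projections of $L_0$ along $\lin(L_0\cap M)$ and along the larger space $W$. Both projections have rank $a$, which gives the first inequality. The second follows from the choice of $M$. Under the hypothesis of (\ref{claim}) we obtain
\[
\Phi(S)\le\det(L_0\cap M)\,\tau^{|S|-\rk L_0+a}\le2^{-a}\det(L_0)\,\tau^{|S|-\rk L_0}<2^{1-a}\Phi(S)\,.
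\]
Hence $a=0$, and (\ref{claim}) is proved.

Now fix $i\notin S$. Let $L$ attain $\Phi(S\cup\{i\})$ and put $L_0=L\cap\Z^S$. If $L=L_0$, then $\Phi(S\cup\{i\})\ge\tau\Phi(S)$, contrary to (\ref{stop}). Thus $L=L_0+\Z(be_i-u)$ for an integer $b\ge1$ and some $u\in\Z^S$. Then $\det(L)=h\det(L_0)$, where
\[
h^2=b^2+\dist(u,\lin L_0)^2\,.
\]
The inequality (\ref{stop}) now reads
\[
h\cdot\bigl(\det(L_0)\,\tau^{|S|-\rk L_0}\bigr)<2\Phi(S)\,.
\]
The second factor is at least $\Phi(S)$, so $h<2$. Consequently $b=1$ and $\dist(u,\lin L_0)<2$. The first factor is at least $1$, so $L_0\subset W$ by (\ref{claim}). Therefore (c) holds with $u_i=u$.
\end{proof}

Property (b) implies that every point of $W$ is close to $M$. For the Euclidean norm, estimates of this kind go back to Regev and Stephens-Davidowitz \cite{RSD}.

\begin{lemma}\label{lem_dense}
Let $M\subset\R^s$, $s\ge1$, be a lattice with property {\rm (b)}. Then for every $x\in W=\lin M$
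\[
\min_{\mu\in M}|x-\mu|\le2et\sqrt s\qquad\mbox{and}\qquad\min_{\mu\in M}\|x-\mu\|_\infty\le et(1+\log s)\,.
\]
\end{lemma}

\begin{proof}
We may assume $W\ne\{0\}$ and apply (\ref{subspace}) in $W$. Let $P$ be an orthogonal projection of $W$ onto an $i$-dimensional subspace $U$, with kernel spanned by $M'=M\cap\ker P$. By (b), $\det(PM)=\det(M)/\det(M')\le t^i$. We also use the bound $(i!)^{1/i}\ge i/e$.

If $K$ is the unit ball of $W$, then $PK$ contains a cube of side $2/\sqrt i$. Hence $R_i\le t\sqrt i/2$ and $\beta_i\le et/(2\sqrt i)$, so that $\rho(K,M)\le2\sum_i\beta_i\le2et\sqrt s$.

If $K=[-\frac12,\frac12]^s\cap W$, then $PK\supset[-\frac12,\frac12]^s\cap U$. By Vaaler's theorem \cite{Vaaler}, every central section of the unit cube has volume at least $1$. Hence $R_i\le t$ and $\beta_i\le et/i$, so that $\rho(K,M)\le2et(1+\log s)$.
\end{proof}

\section{$\gap(\Lambda,l)$ and the covering radius of a projected simplex}

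We begin with a standard rounding lemma. Its second part combines a theorem of Banaszczyk \cite{Ban} with an argument of Lov\'asz, Spencer and Vesztergombi \cite{LSV}.

\begin{lemma}\label{lem_round}
Let $v_1,\ldots,v_j\in\R^s$ have Euclidean norm at most $2$ and let $\lambda_1,\ldots,\lambda_j\in\R$. Each of the inequalities
\[
\Bigl|\sum_i(\lambda_i-z_i)v_i\Bigr|\le\sqrt j\,,\qquad
\Bigl\|\sum_i(\lambda_i-z_i)v_i\Bigr\|_\infty\le C_0\sqrt{\log(2s)}
\]
has a solution with $z_i\in\{\lfloor\lambda_i\rfloor,\lceil\lambda_i\rceil\}$. Here $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
If the $z_i$ are chosen independently with means $\lambda_i$, the expected squared Euclidean norm is at most $\sum_i|v_i|^2/4\le j$. This settles the first inequality.

By \cite{Ban}, any finite family of vectors of norm at most $2$ in $\R^s$ has a signed sum of maximum norm at most $\kappa=C_0\sqrt{\log(2s)}$. Suppose that all $\lambda_i$ lie in $2^{-b}\Z$, where $b\ge1$. Move the odd multiples of $2^{-b}$ among them by $\pm2^{-b}$, using such signs for the corresponding vectors. The new numbers lie in $2^{1-b}\Z$ and in the intervals $[\lfloor\lambda_i\rfloor,\lceil\lambda_i\rceil]$, and $\sum_i\lambda_iv_i$ changes by at most $2^{-b}\kappa$ in the maximum norm. After $b$ such steps we reach integers, with total error at most $\kappa$. The general case follows by approximation, as there are finitely many choices of the $z_i$.
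\end{proof}

The following lemma is a version of (\ref{kannan}) in which neither the dimension nor the error depends on $k$.

\begin{lemma}\label{lem_reduction}
For any real $t\ge4$ there are an integer $j$ with $0\le j\le\log D/\log t$ and a $j\times k$ matrix $Y$ with linearly independent rows in $\Lambda^*$ such that
\[
-j\|l\|_\infty\le\gap(\Lambda,l)-\rho(Y\Delta_l,\Z^j)\le E\,\|l\|_\infty\,.
\]
Here $E=C_1tn\log(2n)$ with an absolute constant $C_1$. If $(\Lambda,l)$ is symmetric, one can take $E=6tn$.
\end{lemma}

\begin{proof}
Take $S$, $M$, $W$ and the vectors $u_i$ from Lemma \ref{lem_structure}, and put $s=|S|$. Define a linear map $\psi:\R^k\to\R^S$ by $\psi(e_i)=e_i$ for $i\in S$ and $\psi(e_i)=u_i$ for $i\notin S$. Then
\begin{equation}\label{psi}
\psi(x)\in\Z^S\quad\mbox{and}\quad\psi(x)\equiv x\pmod\Lambda\qquad\mbox{for all }x\in\Z^k\,.
\end{equation}
In particular $s\ge1$, because $D\ge2$. Let $V=\R^S\cap W^\perp$ and $j=\dim V$. By (a), $j\le\log D/\log t$. Let $P$ be the orthogonal projection of $\R^S$ onto $V$ and put $\pi=P\psi$. By (c), $|\pi(e_i)|\le2$ for every $i$.

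Since $W$ is a rational subspace, $\pi(\Z^k)=P\Z^S$ is a full-dimensional lattice in $V$, and so is its finite index subgroup $\pi(\Lambda)$. Let $Y$ be the matrix of $\pi$ with respect to a basis of $\pi(\Lambda)$. Its rows are independent and belong to $\Lambda^*$, and
\[
\rho:=\rho(Y\Delta_l,\Z^j)=\rho(\pi(\Delta_l),\pi(\Lambda))\,.
\]

For the lower bound, choose a set $J$ of $j$ indices such that the $\pi(e_i)$, $i\in J$, form a basis of $V$. Given $\xi=\sum_{i\in J}\xi_i\pi(e_i)$, let $x$ be an optimal solution of (\ref{group}) for $r=\sum_{i\in J}\lfloor\xi_i\rfloor e_i$. The nonnegative vector $x+\sum_{i\in J}(\xi_i-\lfloor\xi_i\rfloor)e_i$ is mapped by $\pi$ into $\xi+\pi(\Lambda)$ and has cost at most $\gap(\Lambda,l)+j\|l\|_\infty$. Hence $\rho\le\gap(\Lambda,l)+j\|l\|_\infty$.

For the upper bound, let $r\in\Z^k$. Put ${\bf 1}=\sum_{i\in S}e_i$ and
\[
\omega=C_0\sqrt{\log(2s)}+et(1+\log s)\,.
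\]
After changing $r$ by a vector of $\Lambda$, we may assume that $\pi(r-\omega{\bf 1})\in\rho\,\pi(\Delta_l)$. Let $\lambda$ be a basic optimal solution of the linear program
\[
\min\{l\cdot\lambda:\pi(\lambda)=\pi(r-\omega{\bf 1}),\ \lambda\in\R^k_{\ge0}\}\,.
\]
Then $l\cdot\lambda\le\rho$, and $\lambda$ has at most $j$ nonzero entries. Rounding these entries by Lemma \ref{lem_round}, we get $z\in\Z^k_{\ge0}$ with
\[
l\cdot z\le\rho+j\|l\|_\infty
\]
such that the vector $\zeta=\pi(\lambda-z)\in V$ satisfies $\|\zeta\|_\infty\le C_0\sqrt{\log(2s)}$.

The vector $\psi(r-z)-\omega{\bf 1}-\zeta$ lies in $\R^S$ and is annihilated by $P$, so it lies in $W$. By Lemma \ref{lem_dense} it equals $\mu+\eta$ with $\mu\in M$ and $\|\eta\|_\infty\le et(1+\log s)$. Set
\begin{equation}\label{correction}
x=\psi(r-z)-\mu=\omega{\bf 1}+\zeta+\eta\,.
\end{equation}
By (\ref{psi}), the first expression shows that $x\in\Z^S$ and $x+z\equiv r\pmod\Lambda$. The second shows that $0\le x_i\le2\omega$ for $i\in S$. Thus $x+z$ is feasible for (\ref{group}), and
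\[
m(\Lambda,l,r)\le\rho+(j+2\omega s)\|l\|_\infty\,.
\]
Since $j\le s\le n$, we have $j+2\omega s\le C_1tn\log(2n)$.

If $(\Lambda,l)$ is symmetric, repeat the argument with $\omega=0$, using the Euclidean bounds in Lemmas \ref{lem_round} and \ref{lem_dense}. The vector (\ref{correction}) may now have negative entries, but
\[
\|x\|_1\le\sqrt s\,(|\zeta|+|\eta|)\le(1+2et)s\,.
\]
The function $m(\Lambda,l,\cdot)$ is subadditive, so symmetry gives $m(\Lambda,l,x)\le\|x\|_1\|l\|_\infty$. Therefore
\[
m(\Lambda,l,r)\le l\cdot z+m(\Lambda,l,x)\le\rho+(2+2et)n\|l\|_\infty\,,
\]
and $2+2et\le6t$ for $t\ge4$.
\end{proof}

A nonzero integer combination of the rows of $Y$ is a nonzero vector of $\Lambda^*$. So, for $j\ge1$, we have $w(Y\Delta_l,\Z^j)\ge w(\Delta_l,\Lambda)$. Lemma \ref{lem_reduction} and (\ref{flat}) therefore give, for every $t\ge4$,
\begin{equation}\label{master}
\gap(\Lambda,l)\le\frac{2\log D}{\log t}\cdot\frac1{w(\Delta_l,\Lambda)}+E\,\|l\|_\infty\,.
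\end{equation}

\section{Proof of Theorem \ref{thm_main}}

By Lemma \ref{lem_width}, only the upper bounds for $\gap(\Lambda,l)$ in terms of $\delta$ remain to be proved. We first remove the expensive variables.

Let $G=\Z^k/\Lambda$ and $g_i=e_i+\Lambda$. The group $\Lambda^*/\Z^k$ is identified with the group of homomorphisms $\chi:G\to\R/\Z$, and
\[
\delta=\min_{\chi\ne0}\ \max_i\frac{\|\chi(g_i)\|_\T}{l_i}\,.
\]
For each $\chi\ne0$ the inner maximum is at least $\delta$, so it is attained in the set $I=\{i: l_i\le1/(2\delta)\}$. In particular no nonzero $\chi$ vanishes on all $g_i$ with $i\in I$, and these elements generate $G$.

It follows that keeping only the variables indexed by $I$ preserves $D$ and $\delta$ and does not decrease the gap. It also preserves symmetry, since for $i\in I$ a solution of cost at most $l_i$ involves only variables from $I$. We may therefore assume that
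\[
\|l\|_\infty\le\frac1{2\delta}\,.
\]

By (\ref{width_lower}), $w_l(y)\ge\delta$ for $y\in\Lambda^*\setminus\Z^k$, and $w_l(y)\ge1/\|l\|_\infty\ge2\delta$ for $y\in\Z^k\setminus\{0\}$. Hence $w(\Delta_l,\Lambda)\ge\delta$, and (\ref{master}) with $t=4$ gives
\[
\gap(\Lambda,l)\le\frac n\delta+\frac E{2\delta}\,.
\]
Part (i) follows with $E=4C_1n\log(2n)$, and part (ii) with $E=24n$.

\section{Proof of Theorem \ref{thm_two}}

Call a set $A\subset\F_p^d$ {\em admissible} if $0\in A=-A$ and $f(A)=\F_p$ for every nonzero linear form $f$. Such a set generates $\F_p^d$. Its {\em order} is the least $h$ with $hA=\F_p^d$. List the nonzero elements of $A$ as $g_1,\ldots,g_k$, let $\Lambda$ be the kernel of the map $x\mapsto\sum_ix_ig_i$ on $\Z^k$, and let $l=(1,\ldots,1)$. Then $(\Lambda,l)$ is symmetric, $\gap_1(\Lambda,l)=1$, and $\gap(\Lambda,l)$ is the order of $A$.

Given admissible sets in the summands of a direct sum, their union is admissible and its order is the sum of the orders. Moreover, the whole space is admissible and has order $1$. Split $\F_p^d$ into $\lfloor d/2\rfloor$ planes and at most one line. After adjusting $c$ to cover the small primes, it suffices to find, for all sufficiently large $p$, an admissible set in $\F_p^2$ of order greater than $10^{-6}\log p$.

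We use two simple estimates.

\begin{lemma}\label{lem_random}
Let $X,X'\subset\F_p$ be nonempty, let $L\le p$ be a positive integer and let $\theta$ be uniformly distributed in $\F_p$. Then
\begin{itemize}
\item[(i)] $|X+\{0,\theta,\ldots,(L-1)\theta\}|<L|X|/2$ with probability at most $L|X|/p$;
\item[(ii)] $|(X+\theta)\setminus X'|<|X|/2$ with probability at most $2|X'|/p$.
\end{itemize}
\end{lemma}

\begin{proof}
The set in (i) has at least $L|X|-Z$ elements, where
\[
Z=\sum_{0\le a<b<L}|(X+a\theta)\cap(X+b\theta)|\,.
\]
The mean of $Z$ is at most $L^2|X|^2/(2p)$. In (ii), the mean of $|(X+\theta)\cap X'|$ is $|X||X'|/p$. Both claims follow from Markov's inequality.
\end{proof}

Put
\[
\nu=\lceil\log p\rceil\,,\qquad L=\nu^{16}\,,\qquad s=\Bigl\lfloor\frac{4\log p}{3\log L}\Bigr\rfloor\,.
\]
As $p\to\infty$ we have $2^s=p^{o(1)}$ and $L^s=p^{4/3-o(1)}$. Choose $a_1,\ldots,a_s$ and $b_1,\ldots,b_{3\nu}$ independently and uniformly in $\F_p^2$, and define
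\[
Q=\Bigl\{\sum_{i=1}^sx_ia_i: x_i\in\Z,\ |x_i|<L\Bigr\}\,,\qquad
B=\{0,\pm b_1,\ldots,\pm b_{3\nu}\}\,.
\]
Let $A$ be the sumset $10^4(Q+B)$. Clearly $0\in A=-A$.

For $1\le h\le\nu/100$ and large $p$,
\[
|hQ|\le(2hL)^s\le L^{17s/16}\le p^{3/2}\,,\qquad
|hB|\le\binom{6\nu+h}{h}\le(601e)^{\nu/100}\le p^{1/4}\,.
\]
Hence $|hA|\le p^{7/4}<p^2$ whenever $h\le10^{-6}\nu$. It remains to show that $A$ is admissible with positive probability.

Fix a nonzero linear form $f$. The values $f(a_i)$ and $f(b_i)$ are independent and uniform in $\F_p$. We shall twice use the following remark. If each of $N$ steps of a random process is bad with probability at most $\alpha\le1$, conditionally on the previous steps, then at least $N'$ steps are bad with probability at most $2^N\alpha^{N'}$.

\smallskip
{\em Step 1: with probability at least $1-p^{-2}$, we have $|f(Q)|\ge pL^{-9}=p\nu^{-144}$.}
Put $X_0=\{0\}$ and
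\[
X_i=X_{i-1}+\{0,f(a_i),\ldots,(L-1)f(a_i)\}\,,
\]
so that $X_0\subset\cdots\subset X_s\subset f(Q)$. Call step $i$ bad if $|X_{i-1}|<pL^{-9}$ and $|X_i|<L|X_{i-1}|/2$. By Lemma \ref{lem_random} (i), this has conditional probability at most $L^{-8}$.

Suppose that $|X_s|<pL^{-9}$. Then every step that is not bad multiplies the cardinality by at least $L/2$. There are at most $\log p/\log(L/2)=(3/4+o(1))s$ such steps, so at least $s/5$ steps are bad. For large $p$, the probability of this is at most
\[
2^sL^{-8s/5}=p^{-32/15+o(1)}\le p^{-2}\,.
\]

\smallskip
{\em Step 2: given $Q$ with $|f(Q)|\ge p\nu^{-144}$, we have $|f(Q+289B)|\ge p/32$ with probability at least $1-p^{-2}$.}
We maintain two sets $X\subset X'$, both equal to $f(Q)$ at the start of the first round. At step $i=1,\ldots,3\nu$, replace $X'$ by $X'\cup(X+f(b_i))$. If now $|X'|\ge\sqrt\nu\,|X|$, replace $X$ by $X'$ and start a new round.

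Each completed round multiplies $|X|$ by at least $\sqrt\nu$, so there are at most $289$ rounds. During round $h$ we have $X'\subset f(Q+hB)$. Call a step bad if $|X'|<p/32$ before the step and fewer than $|X|/2$ elements are added to $X'$. By Lemma \ref{lem_random} (ii), this has conditional probability at most $1/16$.

Suppose that $|X'|<p/32$ at the end. Then every step that is not bad adds at least $|X|/2$ elements, so each round contains at most $2\sqrt\nu$ such steps. For large $p$, at least $3\nu-578\sqrt\nu\ge3\nu/2$ steps are therefore bad. The probability of this is at most
\[
2^{3\nu}16^{-3\nu/2}=2^{-3\nu}\le p^{-2}\,.
\]

\smallskip
Up to scalar multiples there are $p+1$ forms $f$, and $2(p+1)p^{-2}<1$. So for some choice of the $a_i$ and $b_i$ we have $|f(Q+289B)|\ge p/32$ for all $f\ne0$. By the Cauchy--Davenport theorem, the $33$-fold sumset of a set of this size has at least $\min\{p,\,33p/32-32\}=p$ elements. Since $33(Q+289B)\subset A$, the set $A$ is admissible.

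\section{Proof of Theorem \ref{thm_fixed}}

Part (i). By (\ref{phi}) and Lemma \ref{lem_width},
\[
\rho(\Delta_l,\Lambda)\le\frac{\phi_k}{w(\Delta_l,\Lambda)}\le\phi_k\bigl(\gap_1(\Lambda,l)+\|l\|_\infty\bigr)\,.
\]
Now apply (\ref{kannan}).

Part (ii). Fix $\Lambda$ and write $\rho=\rho(\Delta_l,\Lambda)$ and $w=w(\Delta_l,\Lambda)$. We claim that, as the integer $q$ tends to infinity,
\begin{equation}\label{dilates}
\gap(q\Lambda,l)=q\rho+O(1)\,,\qquad\gap_1(q\Lambda,l)=\frac qw+O(\sqrt q)\,,
\end{equation}
with constants depending on $\Lambda$ and $l$. The first relation follows from (\ref{kannan}), and the lower bound in the second from Lemma \ref{lem_width}.

For the upper bound, let $q\Lambda\subset\Gamma\subset\Z^k$ with $\Z^k/\Gamma$ cyclic of order $N$. Since $qD\Z^k\subset\Gamma$, we have $N\le qD$. Write $\Gamma^*=\Z^k+\Z\,a/N$ with $a\in\Z^k$. All $2\times2$ minors of a pair of vectors from $\Gamma^*$ then lie in $N^{-1}\Z$. Thus two independent vectors of $\Gamma^*$ span a parallelogram of area at least $1/(qD)$.

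Let $y$ be a shortest nonzero vector of $\Gamma^*$ and let $y'\in\Gamma^*\setminus\R y$. The area bound gives the first of the inequalities
\[
|y|\dist(y',\R y)\ge\frac1{qD}\,,\qquad\dist(y',\R y)\ge\frac{\sqrt3}2|y|\,.
\]
The second follows by reducing $y'$ modulo $\Z y$ and using the minimality of $|y|$. Multiplying them, we get $\dist(y',\R y)\ge(2qD)^{-1/2}$.

Put $H=y^\perp$. The dual of the lattice $\Gamma\cap H$ in $H$ is the orthogonal projection of $\Gamma^*$ onto $H$, so its nonzero vectors have length at least $(2qD)^{-1/2}$. By (\ref{flat}) for the unit ball of $H$, every point of $H$ is within distance $k\sqrt{2qD}$ of $\Gamma$. As $y$ is primitive in $\Gamma^*$, we have $y\cdot\Gamma=\Z$ and hence
\[
w_l(y)^{-1}\Delta_l+H+\Gamma=\R^k\,.
\]
The simplex $\Delta_l$ contains a ball whose radius depends only on $l$, and $qy\in\Lambda^*$. It follows that
\[
\gap(\Gamma,l)\le\rho(\Delta_l,\Gamma)\le\frac1{w_l(y)}+O(\sqrt q)\le\frac qw+O(\sqrt q)\,,
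\]
uniformly in $\Gamma$. This proves (\ref{dilates}).

By (\ref{dilates}), the ratio $\gap(q\Lambda,l)/\gap_1(q\Lambda,l)$ tends to $\rho w$. The product $\rho w$ depends continuously on the lattice and is invariant under dilations. Rational lattices are dense, and each has a dilate inside $\Z^k$. By (\ref{phi}) we can therefore choose $\Lambda\subset\Z^k$ with $\rho w>\phi_k-\epsilon$. The lattices $q\Lambda$ with large $q$ have the required properties.

\section{Proof of Theorem \ref{thm_large}}

Put $t=D^\epsilon/n^3$, so that $t\ge4$ for large $D$. By the hypothesis, both $\|l\|_\infty$ and $C_1tn\log(2n)\|l\|_\infty$ are $o(\gap(\Lambda,l))$. Moreover $\log D/\log t=1/\epsilon+o(1)$. Combining (\ref{master}) with Lemma \ref{lem_width}, we obtain
\[
\gap(\Lambda,l)\le\Bigl(\frac2\epsilon+o(1)\Bigr)\gap_1(\Lambda,l)+o(\gap(\Lambda,l))\,,
\]
which gives the stated inequality.

For optimality, let $\epsilon<1/2$ and let $k$ be the largest integer smaller than $1/\epsilon$. Fix $l\in\Q^k_{>0}$. By (\ref{phi}) and \cite{MSW}, there is a lattice $\Lambda\subset\Z^k$ with $\rho(\Delta_l,\Lambda)\,w(\Delta_l,\Lambda)\ge2k-O(\sqrt k)$. The determinant of $q\Lambda$ is $q^k\det(\Lambda)$ and $k\epsilon<1$. So, by (\ref{dilates}), the lattices $q\Lambda$ satisfy the hypothesis of the theorem for large $q$, and
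\[
\lim_{q\to\infty}\frac{\gap(q\Lambda,l)}{\gap_1(q\Lambda,l)}\ge\frac2\epsilon-O(\epsilon^{-1/2})\,.
\]

\begin{thebibliography}{99}

\bibitem{Aliev} I. Aliev, {\em On the lattice programming gap of the group problems}, Oper. Res. Lett. 43 (2015), 199--202.

\bibitem{ABP} G. Averkov, A. Basu and J. Paat, {\em Approximation of corner polyhedra with families of intersection cuts}, SIAM J. Optim. 28 (2018), 904--929.

\bibitem{Ban} W. Banaszczyk, {\em Balancing vectors and Gaussian measures of $n$-dimensional convex bodies}, Random Structures Algorithms 12 (1998), 351--360.

\bibitem{BBCM} A. Basu, P. Bonami, G. Cornu\'ejols and F. Margot, {\em On the relative strength of split, triangle and quadrilateral cuts}, Math. Program. 126 (2011), 281--314.

\bibitem{BFT} I. Benjamini, H. Finucane and R. Tessera, {\em On the scaling limit of finite vertex transitive graphs with large diameter}, Combinatorica 37 (2017), 333--374.

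\bibitem{BT} E. Breuillard and M. Tointon, {\em Nilprogressions and groups with moderate growth}, Adv. Math. 289 (2016), 1008--1055.

\bibitem{BS} A. E. Brouwer and A. Schrijver, {\em The blocking number of an affine space}, J. Combin. Theory Ser. A 24 (1978), 251--253.

\bibitem{DG} S. Dash and O. G\"unl\"uk, {\em On the strength of Gomory mixed-integer cuts as group cuts}, Math. Program. 115 (2008), 387--407.

\bibitem{Gomory} R. E. Gomory, {\em On the relation between integer and noninteger solutions to linear programs}, Proc. Nat. Acad. Sci. U.S.A. 53 (1965), 260--265.

\bibitem{Grayson} D. R. Grayson, {\em Reduction theory using semistability}, Comment. Math. Helv. 59 (1984), 600--634.

\bibitem{HS} S. Ho\c{s}ten and B. Sturmfels, {\em Computing the integer programming gap}, Combinatorica 27 (2007), 367--382.

\bibitem{Hurkens} C. A. J. Hurkens, {\em Blowing up convex sets in the plane}, Linear Algebra Appl. 134 (1990), 121--128.

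\bibitem{Jamison} R. E. Jamison, {\em Covering finite fields with cosets of subspaces}, J. Combin. Theory Ser. A 22 (1977), 253--266.

\bibitem{Kannan} R. Kannan, {\em Lattice translates of a polytope and the Frobenius problem}, Combinatorica 12 (1992), 161--177.

\bibitem{KL} R. Kannan and L. Lov\'asz, {\em Covering minima and lattice-point-free convex bodies}, Ann. of Math. 128 (1988), 577--602.

\bibitem{LM} J. R. Lee and Y. Makarychev, {\em Eigenvalue multiplicity and volume growth}, arXiv:0806.1745.

\bibitem{LRR} B. Letwin, V. Reis and T. Rothvoss, {\em Strongly log-concave measures and lattices}, arXiv:2610.29238.

\bibitem{LSV} L. Lov\'asz, J. Spencer and K. Vesztergombi, {\em Discrepancy of set-systems and matrices}, European J. Combin. 7 (1986), 151--160.

\bibitem{MS} J. Marklof and A. Str\"ombergsson, {\em Diameters of random circulant graphs}, Combinatorica 33 (2013), 429--466.

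\bibitem{MSW} L. Mayrhofer, J. Schade and S. Weltge, {\em Lattice-free simplices with lattice width $2d-o(d)$}, Proceedings of IPCO 2022.

\bibitem{RSD} O. Regev and N. Stephens-Davidowitz, {\em A reverse Minkowski theorem}, Ann. of Math. 199 (2024), 1--49.

\bibitem{RR} V. Reis and T. Rothvoss, {\em The subspace flatness conjecture and faster integer programming}, Proceedings of FOCS 2023.

\bibitem{Stuhler} U. Stuhler, {\em Eine Bemerkung zur Reduktionstheorie quadratischer Formen}, Arch. Math. 27 (1976), 604--610.

\bibitem{TV} T. Tao and V. Vu, {\em Additive Combinatorics}, Cambridge University Press, 2006.

\bibitem{Vaaler} J. D. Vaaler, {\em A geometric inequality with applications to linear forms}, Pacific J. Math. 83 (1979), 543--553.

\bibitem{WX} J. Wang and F. Xue, {\em The flatness and subspace flatness conjectures}, arXiv:2612.28987.

\end{thebibliography}

\end{document}
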